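# Trajectory Data Does Not Suffice for Policy Evaluation with Linear $q^\pi$-Realizability and Concentrability When Some Features Are Missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tkachuk, Szepesvári and Tan [2025] proved that polynomially many trajectories suffice for policy evaluation under concentrability and linear $q^\pi$-realizability. Their learner uses the features of every action at every stage. We show that neither requirement can be dropped, although both can be dropped in linear MDPs. Suppose features are missing at $m$ stages, no two of them adjacent. Then the sample complexity is exponential in $\sqrt{m\log B\log C}$, where $C$ is the concentrability coefficient and $B$ bounds the one-step importance ratios. Our lower and upper bounds match in the order of this exponent, and for large $C$ in its leading constant $\sqrt2$. If instead only the features of the chosen actions are recorded, the sample complexity is superpolynomial. Both lower bounds use two actions, three features and a known behavior policy.

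## 1 Introduction and Overview of Results

Offline policy evaluation asks for the value of one policy from data generated by another. When the state space is large, positive results need the data to cover the MDP and the MDP to have some structure. The usual coverage condition is *concentrability*. Two common structural conditions are the *linear MDP* [Jin et al., 2020] and the weaker *linear $q^\pi$-realizability*, which only asks that the action values of every policy be linear in given features.

The weaker condition does not allow efficient learning from arbitrary transition data [Foster et al., 2022]. With trajectories, the known guarantees for the two conditions agree up to polynomial factors. Weisz et al. [2023] showed that a $q^\pi$-realizable MDP becomes linear once one skips the states where the action does not matter. Tkachuk et al. [2024] used this for offline policy optimization, and Tkachuk et al. [2025] for evaluation. Zheng [2026] made optimization computationally efficient. Zhao and Qin [2026] reduced the cost of evaluation to $\tilde O(CH^6d/\varepsilon^2)$ trajectories, with an unknown behavior policy and coverage of the evaluation policy alone.

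All these learners decide what to skip by comparing the features of different actions at one state, and they do so at every stage. Tkachuk et al. [2025] point out that their learner reads only the features of the logged states. We ask how many of those features it needs, and consider two kinds of incomplete logs.

- **Dark stages.** Features are unavailable at some isolated stages, for instance because measurements were not taken before every decision.
- **Chosen-action logs.** Features are recorded only for the action taken. This is the input of importance-weighted off-policy temporal-difference methods [Sutton and Barto, 2018].

In a linear MDP neither loss is serious, since a known behavior policy lets the learner bridge a short gap with importance weights. We show that under $q^\pi$-realizability each loss rules out polynomial sample complexity. Our hard MDPs satisfy all three assumptions of Tkachuk et al. [2025] exactly, and only the record is incomplete. For dark stages we also give a learner that attains the exponent in the lower bound. Table 1 collects the results.

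| Features available | Linear MDP | Linear $q^\pi$-realizability |
|---|---|---|
| All | ✓ [Duan et al., 2020] | ✓ [Tkachuk et al., 2025; Zhao and Qin, 2026] |
| All but $m$ isolated stages | ✓ Proposition 5 | ✗ $\exp\Theta(\sqrt{m\log B\log C})$, **Theorems 1 and 2** |
| Chosen actions only | ✓ Proposition 5 | ✗ superpolynomial, **Theorem 4** |

*Table 1: Evaluation from trajectories under concentrability, with a known behavior policy. A ✓ marks polynomial sample complexity. The middle row omits polynomial factors and assumes that $C$ exceeds a fixed polynomial in $m$ and $B$.*

The closest lower bound is that of Jia et al. [2024]. It is exponential and holds for trajectories, but its function class realizes only the evaluation policy. Our instances must realize every policy, including policies that use state information the learner cannot interpret. Exponential lower bounds are also known for partially observed models with history-dependent logging [Jajoo, 2026], whereas our behavior policy is a fixed coin.

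Section 2 gives the setting and Section 3 the results. Section 4 describes the hard instances and the learner. The appendices contain their analysis.

## 2 Problem Setting

**Notation.** We write $[i:j]=\{i,\dots,j\}$ and $R_{h:t}=R_h+\dots+R_t$. Logarithms are natural, and $X^\dagger$ is the pseudoinverse of $X$.

The MDP has horizon $H$, finite disjoint state layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, a finite action set $\mathcal A$, and rewards in $[0,1]$. Transitions lead from one layer to the next. Policies are memoryless and may be randomized. Their value functions are $v^\pi$ and $q^\pi$, and a subscript $h$ denotes restriction to stage $h$. All functions vanish at stage $H+1$.

We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The expectation $\mathbb E^\pi[\,\cdot\mid s,a]$ refers to taking $a$ in $s$ and then following $\pi$. Given features $\phi(s,a)\in\mathbb R^d$, let $\mathcal L_h$ be the space of functions $\langle\phi,\theta\rangle$ on $\mathcal S_h\times\mathcal A$. Let $\mathcal F_h\subset\mathcal L_h$ be the convex set of those with values in $[0,H-h+1]$.

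### 2.1 Assumptions and Objective

**Assumption 1 ($q^\pi$-realizability).** $q_h^\pi\in\mathcal L_h$ for every policy $\pi$ and stage $h$.

**Assumption 2 (Trajectory data).** The data are $n\ge1$ independent trajectories of a behavior policy $\pi^b$. The evaluation policy satisfies $\pi^e\le B\pi^b$, where $B\ge2$.

Let $\mu_h$ be the law of $(S_h,A_h)$ under $\pi^b$, and let $\|\cdot\|_h$ be the norm of $L^2(\mu_h)$.

**Assumption 3 (Concentrability).** Under every policy and at every stage, the law of $(S_h,A_h)$ is at most $C\mu_h$, where $C\ge2$.

Assumption 3 already gives $\pi^e\le C\pi^b$ at reachable states. We track $B$ separately to obtain sharper bounds. The MDP is *linear* if, at every stage $h$, the mean reward and each transition probability $P(x|\cdot,\cdot)$ belong to $\mathcal L_h$.

The learner knows $\pi^b$, $\pi^e$, $B$ and $C$, and sees all logged states, actions and rewards. Its access to $\phi$ takes one of two forms.

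- **Dark stages.** A known set $\mathcal D\subseteq[3:H-1]$ contains $m$ stages, no two adjacent. The other stages are *lit*. The learner knows $\phi$ exactly at the lit stages.
- **Chosen-action logs.** The learner sees $\phi(S_h,A_h)$ for each logged pair. It also knows $\phi(s_1,\cdot)$ and the set of possible feature vectors at each stage.

A learner succeeds if it outputs $\hat v$ with $|\hat v-v^{\pi^e}(s_1)|\le\varepsilon$ with probability at least $3/4$. Let $n_{\rm dark}$ and $n_{\rm act}$ be the least $n$ for which some learner succeeds on all instances with the given parameters, whatever the number of states.

## 3 Results

For $m\ge1$ and $C\ge160m^2B^2$, define
$$
D=\frac{C}{160m^2B},\qquad \mathrm{LB}(m)=\frac1{2mD^3}\exp\sqrt{2m\log B\log D}.
$$
Our main result is the following lower bound (proof: Appendix A.2).

**Theorem 1 (Dark stages, lower bound).** Let $d\ge3$ and $C\ge160m^2B^2$. For every set $\mathcal D$ of $m\ge1$ dark stages and every $\varepsilon<(H-\max\mathcal D)/(20m)$,
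$$n_{\rm dark}\ge \mathrm{LB}(m).$$

For example, take $H=100m$, $\mathcal D=\{3,5,\dots,2m+1\}$, $B=2$ and $C=640m^2$. The behavior policy is then uniform on two actions, and features are known at 99% of the stages. Accuracy $\varepsilon=1$ still needs $2^{\sqrt{2m}}/(16m)$ trajectories.

The next theorem gives the matching exponent (proof: Appendix B.1).

**Theorem 2 (Dark stages, upper bound).** For $\varepsilon\le H$, Algorithm 1 succeeds with $O(J\log J)$ trajectories, where
$$
J=\frac{BC^2H^9d^2}{\varepsilon^2}\,\exp\sqrt{2m\log B\log C}.
$$

The proof uses Assumption 1 only at lit stages. The two theorems therefore also apply when features are present but wrong at $m$ known, isolated stages. Taking logarithms in both bounds gives the following.

**Corollary 3.** Let $d=3$ and $\varepsilon=1/(20H)$.

1. If $B=2$ and $C=H^3$, then $\log n_{\rm dark}=\Theta(\sqrt{m\log H})\pm O(\log H)$. In particular, $n_{\rm dark}$ is polynomial in $H$ if and only if $m=O(\log H)$.
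2. If $\log(BH)=o(\log C)$ and $\log C=o(m\log B)$, then $\log n_{\rm dark}=(1+o(1))\sqrt{2m\log B\log C}$.

We now turn to the features of actions that were not taken (proof: Appendix A.3).

**Theorem 4 (Chosen-action logs).** Let $d\ge3$. For every integer $m\ge1$ with $C\ge160m^2B^2$ and $0<\varepsilon\le(H-m-1)4^{-m}/2$,
$$n_{\rm act}\ge\mathrm{LB}(m).$$

Taking $\varepsilon=1$, $C=H$, $m=\lfloor\log_4(H/4)\rfloor$ and $B=D=\sqrt{H/160}/m$ gives
$$n_{\rm act}\ge H^{(1/2-o(1))\sqrt{\log_2H}}.$$
Thus no bound of the form $\mathrm{poly}(C,H,d,1/\varepsilon)$ holds. We do not have a matching upper bound for this model.

In Theorems 1 and 4 the features have norm at most $\sqrt2$ and the parameters have norm at most $2H$, so the hardness does not come from large norms. It disappears in linear MDPs (proof: Appendix B.2).

**Proposition 5 (Linear MDPs).** If the MDP is linear, $\tilde O(B^2CH^5d/\varepsilon^2)$ trajectories suffice in either model, where $\tilde O$ hides logarithmic factors.

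## 4 Hard Instances, Learner and Background

Section 4.1 recalls a known fact that restricts the hard instances and underlies the learner. Sections 4.2–4.4 build the instances, and Section 4.5 gives the learner.

### 4.1 What $q^\pi$-Realizability Says About Transitions

Call a state $x$ *relevant* if $q^\pi(x,a)\ne q^\pi(x,a')$ for some policy $\pi$ and actions $a,a'$. These are the states of positive range in Weisz et al. [2023], and the following lemma is a qualitative form of their Lemma 4.7.

**Lemma 6.** If $x\in\mathcal S_t$ is relevant and $h<t$, then $\mathbb P^\pi(S_t=x\mid\cdot,\cdot)\in\mathcal L_h$ for every policy $\pi$.

*Proof.* Let $\pi',a,a'$ witness relevance. Consider two policies that follow $\pi$ before stage $t$ and $\pi'$ from stage $t$ on, except that they take $a$ and $a'$ at $x$. Their stage-$h$ action values differ by $\mathbb P^\pi(S_t=x\mid\cdot,\cdot)$ times the nonzero number $q^{\pi'}(x,a)-q^{\pi'}(x,a')$. ∎

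A lower bound needs states that look alike but behave differently. By Lemma 6, that difference cannot affect how often any relevant state is visited. Our instances therefore keep all hidden information in states where the action does not matter. The missing features stop the learner from telling these states from the relevant ones.

### 4.2 Decoys with a Hidden Expiry

Both constructions use one device, which draws on three earlier ideas. Merging look-alike states can destroy coverage [Xie and Jiang, 2021]. Random state names force the learner to merge them [Foster et al., 2022]. Trajectories can conceal a difference that shows only after a long run of one action [Jia et al., 2024].

Each construction is a pair of MDPs $M_\sigma$, $\sigma\in\{\pm1\}$, with common states and features. The actions are $0$ and $1$, with $\pi^e(1|s)=1$ and $\pi^b(1|s)=1/B$ everywhere. A trajectory passes through *anchors* $Z_0,\dots,Z_m$, one per *round*. Only one action, $a_j$, has any effect between $Z_j$ and $Z_{j+1}$. Under $\pi^b$ the anchors form a Markov chain.

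Some anchors are *decoys*. A decoy of round $j\le m-1$ is a pair $(u,T)$, with a visible label $u\in\{\pm1\}$ and a hidden expiry $T\in[j:m-1]$. Decoys will appear able to survive to the last round under $\pi^e$. In fact they expire much earlier, which preserves concentrability.

Set
$$
\delta=\frac1{10m},\qquad r=\frac{\log D}{\log B}\ge1,\qquad k=\lfloor\sqrt{2m/r}\rfloor-2 .
$$
Then $\mathrm{LB}(m)\le D^k/(2m)$. If $k\le0$ the lower bounds are trivial, so assume $k\ge1$.

Split the rounds $[0:m-1]$ into consecutive *levels* $0,\dots,k$. Level $0$ is the single round $0$, and level $l\ge1$ has at least $(k+1-l)r$ rounds. This is possible because
$$1+\sum_{l=1}^k\lceil lr\rceil\le \frac{r(k+1)(k+2)}2\le m.$$
For round $j$ in level $l$, let $p_j=D^{-l}$ and let $\bar T_j$ be the last round of level $\min\{l+1,k\}$. Put $p_m=0$. A decoy *born* in round $j$ receives the expiry
$$
T=\min\{j+G,\bar T_j\},\qquad \mathbb P(G=t)=\delta(1-\delta)^t\quad(t\ge0),
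$$
where $G$ is drawn independently.

The *view* of a decoy consists of its label and birth round. The view of any other anchor is the anchor itself. The *transcript* of a trajectory lists all views and all actions. Our pairs will have three properties.

- **(P1)** $Z_0$ is a newborn decoy with label $+1$. In round $j\ge1$, a birth has probability at most $p_j$ under every policy. Under $\pi^b$, each label is born with probability at least $p_j/8$.
- **(P2)** A decoy $Z_{j+1}$ is either newborn or the survivor of $Z_j=(u,T)$. Survival requires $T>j$ and $a_j=1$. Under $\pi^b$, the expiry affects the next view only through whether $T>j$.
- **(P3)** Under $\pi^b$, given $a_j$ and a non-decoy $Z_j$, the law of the next view does not depend on $\sigma$. For a decoy, the same holds after mixing the cases $T=j$ and $T>j$ with weights $\delta$ and $1-\delta$.

They give coverage and indistinguishability together (proof: Appendix A.1).

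**Lemma 7.** Under (P1)–(P3):

1. $\mathbb P^\pi(Z_j=z)\le160m^2D\;\mathbb P^{\pi^b}(Z_j=z)$ for every policy $\pi$, round $j$ and decoy $z$.
2. Under $\pi^b$, the transcript laws in $M_+$ and $M_-$ are within total variation distance $mD^{-k}$.

### 4.3 The Hard Instance for Dark Stages

Let $h_1<\dots<h_m$ be the dark stages, and put $h_0=1$ and $h_{m+1}=H+1$. Round $j$ consists of the stages strictly between $h_j$ and $h_{j+1}$. The states at these stages are the anchors $\mathsf{win}$, $\mathsf{lose}$, $\mathsf{wait}$ and the decoys. Within a round the anchor stays the same under both actions.

The start state leads to a newborn decoy with label $+1$. All rewards are zero, except that $\mathsf{win}$ pays $1$ at each of the $W=H-h_m$ stages of round $m$.

Call $\mathsf{wait}$ and the decoys *undecided*. Set
$$
\alpha=\frac1{10m},\qquad\gamma=1-2\alpha,\qquad y_j=\alpha\big((1-\delta)\gamma^2\big)^{m-j}.
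$$
An undecided anchor $z$ of round $j$ has *tilt* $y(z)=\sigma uy_j$ if it is a decoy with label $u$, and $y(\mathsf{wait})=0$. A *fresh* anchor of round $j$ is a newborn decoy with a uniform label with probability $p_j$, and is $\mathsf{wait}$ otherwise. Its expected tilt is zero.

The dark stage after round $j$ has the states $\mathsf{key}$, $\mathsf{sink}$, and $\mathsf{lot}(z)$ for each undecided $z$. On entering this stage, $\mathsf{win}$ moves to $\mathsf{key}$ and $\mathsf{lose}$ moves to $\mathsf{sink}$. An undecided $z$ moves to
$$
\mathsf{key}\ \text{ w.p. }\alpha+y(z),\qquad \mathsf{sink}\ \text{ w.p. }\alpha-y(z),\qquad \mathsf{lot}(z)\ \text{ w.p. }\gamma .
$$
The transitions into round $j+1$ are as follows. Here $z'$ is the decoy $z=(u,T)$ carried into round $j+1$.

| Dark state and action | $\mathsf{win}$ | $\mathsf{lose}$ | Undecided |
|---|---|---|---|
| $\mathsf{key}$, action 1 | $1$ | $0$ | none |
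| $\mathsf{key}$, action 0, or $\mathsf{sink}$ | $0$ | $1$ | none |
| $\mathsf{lot}(u,T)$ with $T>j$, action 1 | $\alpha-\gamma y(z')$ | $\alpha+\gamma y(z')$ | $z'$ w.p. $\gamma$ |
| $\mathsf{lot}(z)$, all other cases | $\alpha$ | $\alpha$ | fresh w.p. $\gamma$ |

The third row offsets the survivor's tilt exactly, so both actions have the same value at every lottery state. Only $\mathsf{key}$ is relevant, and it is well covered.

The sign $\sigma$ shows in how often a decoy moves to $\mathsf{key}$, but this happens in the dark. By the next lit stage, the extra wins through $\mathsf{key}$ have been cancelled by fewer wins through the lottery.

### 4.4 The Hard Instance for Chosen-Action Logs

Round $j$ is now the single stage $j+2$. The anchors are $\mathsf c^{+}$, $\mathsf c^{-}$ and the decoys. The *sign* of $\mathsf c^u$ is $u$, and the sign of a decoy $(u,T)$ is $\sigma u$.

A state is a pair $(z^1,z^0)$ of anchors of its round. Action $a$ selects $Z_j=z^a$, and this anchor determines the feature, the reward and the law of the next state. The features are $(1,u,0)$ for $\mathsf c^u$ and $(1,0,u)$ for a decoy with label $u$. The start state has feature $(1,0,1)$ and leads to $(z,z)$, where $z$ is a newborn decoy with label $+1$.

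Let $z$ be an anchor of round $j<m$ with sign $s$. With probability $p_{j+1}$, the next state is $(z',z')$ for a newborn decoy $z'$ with a uniform label. Otherwise, with $\kappa=(1-\delta)/4$, it is
$$
(\mathsf c^s,\mathsf c^{-s})\ \text{ w.p. }\kappa,\qquad(\mathsf c^{-s},\mathsf c^{-s})\ \text{ w.p. }\tfrac12-\kappa,\qquad(z^\ast,\mathsf c^s)\ \text{ w.p. }\tfrac12. \tag{1}
$$
Here $z^\ast=z$ if $z$ is a decoy with $T>j$, and $z^\ast=\mathsf c^s$ otherwise.

Rewards are zero before round $m$. From then on, $\mathsf c^u$ pays $(1+u)/2$ and leads to $(\mathsf c^u,\mathsf c^u)$, for $W=H-m-1$ stages in total.

A learner that saw both features of a state $(z,\mathsf c^s)$ with $z$ a decoy could read off $\sigma$. The choice of $\kappa$ makes each coordinate uninformative on its own.

### 4.5 A Learner for Dark Stages

The learner regresses stopped returns, as in Tkachuk et al. [2024, 2025]. It decides where to stop by comparing an estimated advantage with a confidence width, as in Zheng [2026] and, in a related form, Zhao and Qin [2026]. It crosses dark stages with importance weights $\rho_t=\pi^e(A_t|S_t)/\pi^b(A_t|S_t)$ [Precup et al., 2000].

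These weights accumulate along paths that never stop, so we also force a stop at certain checkpoints. Crossing a dark stage multiplies the variance by up to $B$, while a checkpoint multiplies the squared error by up to $C$. Errors made late pass through more checkpoints, so late checkpoints should be closer together.

Let $\Lambda=\sqrt{2m\log B\log C}$ and $\Gamma=Be^\Lambda$. Partition the stages into consecutive blocks, each beginning at a lit stage, so that the number $L_i$ of dark stages in block $i=1,2,\dots$ satisfies
$$
C^{i-1}B^{L_i}\le\Gamma. \tag{2}
$$
To do so, give block $i$ up to $\lceil(\Lambda-(i-1)\log C)_+/\log B\rceil$ dark stages. These capacities sum to at least
$$\frac1{\log B}\int_0^\infty(\Lambda-x\log C)_+\,dx=m.$$
A new block can begin right after any dark stage, since that next stage is lit.

The learner builds estimates $f_h\in\mathcal F_h$ and sets $K_h\subseteq\mathcal S_h$ at the lit stages. At dark stages $K_h=\emptyset$. The sets define a policy $\hat\pi$ that follows $\pi^e$ at dark stages and on each $K_h$, and follows $\pi^b$ elsewhere.

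For a lit stage $h$, let $c$ be the first stage of the next block and let $\tau$ be the first $t>h$ with $S_t\in K_t$. Either one is $H+1$ if it does not exist. With $\tau'=\min\{\tau,c\}$, the regression target is
$$
Y_h=\Big(\prod_{t\in\mathcal D,\ h<t<\tau'}\rho_t\Big)\big(R_{h:\tau'-1}+f_{\tau'}(S_{\tau'},\hat\pi)\big). \tag{3}
$$

**Algorithm 1.** Split the data into $2H$ batches of $n_0$ trajectories. Set
$$\iota=d\log(3n_0)+\log(16H),\qquad \beta=6H^3\sqrt{C\Gamma\iota/n_0}.$$
For each lit stage $h$, in decreasing order:

1. On an unused batch, let $f_h$ be a least-squares fit of $Y_h$ in $\mathcal F_h$.
2. On another unused batch, form $X_h=\sum_j\phi(S_h^j,A_h^j)\phi(S_h^j,A_h^j)^\top$. Writing $\phi=\phi(s,a)$, set
$$w_h(s,a)=\beta\sqrt{3n_0\,\phi^\top(X_h+\phi\phi^\top)^\dagger\phi},\qquad \bar w_h(s)=\max_aw_h(s,a).$$
3. Set $K_h=\{s:|f_h(s,\pi^e)-f_h(s,\pi^b)|>2\bar w_h(s)\}$.

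Return $\hat v=f_1(s_1,\hat\pi)$.

Our guarantee concerns sample complexity only. The class $\mathcal F_h$ has constraints for every state-action pair, and we make no claim about running time.

## Appendix A: Analysis of the Hard Instances

### A.1 From Decoys to Lower Bounds

**Proof of Lemma 7.** *First claim.* The law of $Z_0$ does not depend on the policy, so let $j\ge1$. A decoy present in round $j$ was born in a round $i\le j$ with $\bar T_i\ge j$. The level of $i$ is then at most one below that of $j$, so $p_i\le Dp_j$. Summing over birth rounds gives
$$\mathbb P^\pi(Z_j=(u,T))\le mDp_j.$$
This probability is zero if $T>\bar T_j$, because $\bar T_i$ is nondecreasing in $i$. For $T\in[j:\bar T_j]$, births in round $j$ alone give
$$
\mathbb P^{\pi^b}(Z_j=(u,T))\ge\frac{p_j}8\,\delta(1-\delta)^m\ge\frac{p_j\delta}{16}.
$$
The ratio is at most $16mD/\delta=160m^2D$.

*Second claim.* Call a transcript *exposed* if a decoy born in some round $i$ is present in round $\bar T_i$. Under $\pi^b$, each survival has probability at most $1/B$. If $i$ is in level $l<k$, then $\bar T_i-i\ge(k-l)r$, and hence
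$$p_iB^{-(\bar T_i-i)}\le D^{-k}.$$
In level $k$ the same bound holds because $p_i=D^{-k}$. Thus exposure has probability at most $mD^{-k}$ in either MDP.

Consider a prefix of an unexposed transcript that ends in round $j$ at a decoy born in round $i$. Then $j<\bar T_i$. By (P2), the likelihood of this prefix is the same for all $T\ge j$ and is zero for $T<j$. The conditional probability that $T=j$ is therefore $\delta$.

By (P3), the next action and view have the same conditional law in both MDPs. This also holds for prefixes that end at other anchors. Multiplying the conditional probabilities shows that each unexposed transcript is equally likely in $M_+$ and $M_-$. ∎

The learner also sees state names. The next lemma makes them uninformative.

**Lemma 8.** Suppose a pair $M_\pm$ satisfies Assumption 1, (P1)–(P3) and the following conditions:

- Under any policy, each state is at most $160m^2D$ times as likely as under $\pi^b$.
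- The rewards and the features available along a trajectory are determined by its transcript.
- The two values of $\pi^e$ differ by more than $2\varepsilon$.

Then the sample complexity in the corresponding model is at least $D^k/(2m)\ge\mathrm{LB}(m)$.

*Proof.* Replace each state other than $s_1$ by $N$ copies, and let every transition choose a uniform copy of its destination. Given a policy $\pi$ on the enlarged MDP, let $\bar\pi$ be its average over the copies of each state.

By induction over stages, each copy of $s$ has action values $q^{\bar\pi}(s,\cdot)$ and is visited with probability $\mathbb P^{\bar\pi}(S_h=s)/N$. Assumption 1 and the value of $\pi^e$ are therefore preserved. Both actions have probability at least $1/B$ under $\pi^b$, so Assumption 3 holds with $160m^2DB=C$.

Group the copies into classes. At a lit stage of the dark-stage model, a class consists of all copies with the same features. In every other case a class is an entire stage. Permute the names uniformly at random within each class. The information given to the learner in advance depends on neither $\sigma$ nor the permutations.

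Condition on $n\le N$ trajectories of the original MDP. With probability at least $1-Hn^2/N$, no copy is visited twice. On that event the observed names are uniform distinct names from the visited classes, and the transcripts determine those classes. The data are thus within distance $Hn^2/N$ of a fixed randomized function of the transcripts. By Lemma 7, the data laws for $\sigma=\pm1$, averaged over the permutations, are within distance
$$nmD^{-k}+2Hn^2/N.$$
A successful learner identifies $\sigma$ with probability at least $3/4$, so this quantity is at least $1/2$. Let $N\to\infty$. ∎

### A.2 Proof of Theorem 1

We check the conditions of Lemma 8 for the pair in Section 4.3.

**Realizability.** Fix any policy $\pi$. We claim that for each round $j$ there are $\lambda_j,\xi_j\in[0,W]$ with
$$
v^\pi(\mathsf{win})=\lambda_j,\qquad v^\pi(\mathsf{lose})=0,\qquad v^\pi(z)=\xi_j+y(z)\lambda_j\quad\text{for undecided }z.
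$$
In round $m$ there are no decoys, and the claim holds with $\lambda_m=W$ and $\xi_m=0$.

Assume it for round $j+1$. The third row of the transition table has value
$$
(\alpha-\gamma y(z'))\lambda_{j+1}+\gamma\big(\xi_{j+1}+y(z')\lambda_{j+1}\big)=\alpha\lambda_{j+1}+\gamma\xi_{j+1}=:\ell_j .
$$
The fourth row also has value $\ell_j$, since a fresh anchor has expected tilt zero. Every lottery state therefore has value $\ell_j$, however $\pi$ acts there.

Put $\lambda_j=\pi(1|\mathsf{key})\lambda_{j+1}$. This is the value of $\mathsf{key}$, and hence of $\mathsf{win}$ in round $j$. An undecided $z$ has value $(\alpha+y(z))\lambda_j+\gamma\ell_j$. The claim follows with $\xi_j=\alpha\lambda_j+\gamma\ell_j$.

At lit stages, use for both actions the features
$$
\phi(\mathsf{win})=(1,0,0),\quad\phi(\mathsf{lose})=0,\quad\phi(\mathsf{wait})=(0,1,0),\quad\phi(u,T)=(0,1,u).
$$
The parameter in round $j$ is $(\lambda_j,\xi_j,\sigma y_j\lambda_j)$. The start state has feature $(0,1,1)$ and uses the parameter of round $0$.

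At dark stages, let $\phi(\mathsf{key},1)=(1,0,0)$ and $\phi(\mathsf{lot}(z),\cdot)=(0,1,0)$, and let all other features be zero. The parameter after round $j$ is $(\lambda_{j+1},\ell_j,0)$. Thus Assumption 1 holds at every stage. The lit features and the rewards are determined by the transcript.

**Properties (P1)–(P3).** Property (P2) holds by construction. Under any policy, $Z_j$ is undecided with probability $\gamma^{2j}\ge1/2$. Since $\pi^b$ takes action $0$ with probability at least $1/2$, it produces a fresh anchor in round $j\ge1$ with probability at least $1/4$. Births occur only through fresh anchors, which gives (P1).

Transitions from non-decoys do not involve $\sigma$. For (P3), take a decoy with label $u$ for which $T=j$ has probability $\delta$.

- Under action $0$, the next anchor is fresh with probability $\gamma^2$, is $\mathsf{win}$ with probability $\gamma\alpha$, and is $\mathsf{lose}$ otherwise.
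- Under action $1$, the decoy survives with probability $(1-\delta)\gamma^2$, and a fresh anchor appears with probability $\delta\gamma^2$. The probability of $\mathsf{win}$ is
$$
\alpha+\sigma uy_j+\gamma\alpha-(1-\delta)\gamma^2\sigma uy_{j+1}=\alpha+\gamma\alpha .
$$
The remaining probability goes to $\mathsf{lose}$.

None of these probabilities depends on $\sigma$.

**Coverage.** Up to and including the first dark stage, the law of the state does not depend on the policy. In round $j\ge1$, paths that use action $0$ show that, under $\pi^b$, each of $\mathsf{win}$ and $\mathsf{lose}$ has probability at least $\alpha/4$, and $\mathsf{wait}$ has probability at least $1/8$. The following $\mathsf{key}$ and $\mathsf{sink}$ states then also have probability at least $\alpha/4$. All these states have ratio at most $40m$.

Decoys are covered by Lemma 7, and $\mathsf{lot}(z)$ has the same ratio as $z$.

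**Value gap.** Under $\pi^e$ we have $\lambda_j=W$ for all $j$, and $\xi_0$ does not depend on $\sigma$. Hence $v^{\pi^e}(s_1)=\xi_0+\sigma y_0W$. Since $(1-\delta)\gamma^2\ge1-1/(2m)$, we have $y_0\ge\alpha/2=1/(20m)$. The two values differ by $2y_0W>2\varepsilon$, and Lemma 8 applies. ∎

### A.3 Proof of Theorem 4

We check the same conditions for the pair in Section 4.4. The transcript determines the rewards and the features of the chosen actions.

**Realizability.** Fix $\pi$. We claim that the value of selecting an anchor depends only on its stage and its sign. This is clear from round $m$ on.

Suppose it holds in round $j+1$, and consider an anchor of round $j$ with sign $s$. The law of a birth does not depend on this anchor. The first two states in (1) depend only on $s$. Both anchors in the third state have sign $s$, so its value depends only on $s$, however $\pi$ acts there. This proves the claim for round $j$.

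Every function of $s\in\{\pm1\}$ has the form $\xi+\lambda s$, which equals $\langle\phi,(\xi,\lambda,\sigma\lambda)\rangle$. The start state has the feature and value of a round-$0$ decoy with label $+1$. Assumption 1 follows.

**Properties (P1)–(P3).** The first two hold by construction, and transitions from $\mathsf c^\pm$ do not involve $\sigma$. Take a decoy for which $T=j$ has probability $\delta$, and condition on no birth.

Under action $0$, each of $\mathsf c^\pm$ is selected with probability $1/2$. Under action $1$, the decoy survives with probability $(1-\delta)/2$. The anchors $\mathsf c^s$ and $\mathsf c^{-s}$ have probabilities $\kappa+\delta/2$ and $1/2-\kappa$, and both equal $(1+\delta)/4$. This proves (P3).

**Coverage.** The law of the state in rounds $0$ and $1$ does not depend on the policy. In each round $j\ge1$, paths that use action $0$ show that $\pi^b$ selects each of $\mathsf c^\pm$ with probability at least $1/8$. In all later stages, every reachable pair of non-decoys therefore has probability at least $\kappa/16\ge1/80$.

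A state $(z',z')$ created by a birth has the same probability under all policies. A reachable state $(z,\mathsf c^s)$ with $z$ a decoy has the same ratio as the preceding anchor $z$, which Lemma 7 bounds.

**Value gap.** Under $\pi^e$, the step into round $j$ multiplies the expected sign by $2\kappa(1-p_j)$. The initial sign is $\sigma$, so
$$
v^{\pi^e}(s_1)=\frac W2(1+\sigma\psi),\qquad
\psi=\prod_{j=1}^m\frac{(1-\delta)(1-p_j)}2\ge0.9\cdot2^{-m}2^{-(m-1)}>4^{-m}.
$$
Here we used $p_j\le1/2$ and $p_m=0$. The two values differ by $W\psi>2\varepsilon$, and Lemma 8 applies. ∎

## Appendix B: Analysis of the Learners

### B.1 Proof of Theorem 2

For any policy $\pi$, stages $h<t$ and function $g$,
$$
\big\|\,\mathbb E^\pi[\,|g(S_t,A_t)|\mid\cdot,\cdot\,]\,\big\|_h\le\sqrt C\,\|g\|_t. \tag{4}
$$
This follows from Jensen's inequality and Assumption 3, applied to the policy that follows $\pi^b$ through stage $h$ and $\pi$ afterwards.

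**Step 1: Two identities.** Fix a lit stage $h$ in block $i$, and condition on the batches used at later stages. Define
$$
Q_h=\mathbb E^{\hat\pi}\big[R_{h:\tau-1}+f_\tau(S_\tau,\hat\pi)\mid\cdot,\cdot\big],\qquad\zeta_h=f_h-Q_h .
$$
This is the stopped return without checkpoints, and it takes values in $[0,H-h+1]$. We have
$$Q_h-q_h^{\hat\pi}=\mathbb E^{\hat\pi}\big[(\zeta_\tau+Q_\tau-q_\tau^{\hat\pi})(S_\tau,A_\tau)\mid\cdot,\cdot\big].$$
Iterating over successive visits to the sets $K_t$ gives
$$
Q_h-q_h^{\hat\pi}=\sum_{t>h}\ \sum_{x\in K_t}\mathbb P^{\hat\pi}(S_t=x\mid\cdot,\cdot)\,\zeta_t(x,\hat\pi). \tag{5}
$$

The product in (3) is the likelihood ratio of $\hat\pi$ to $\pi^b$ up to the state $S_{\tau'}$. The conditional mean of $Y_h$ is therefore
$$g_h=\mathbb E^{\hat\pi}[R_{h:\tau'-1}+f_{\tau'}(S_{\tau'},\hat\pi)\mid\cdot,\cdot]\in[0,H].$$
Also $0\le Y_h\le HB^{L_i}$. The returns that define $g_h$ and $Q_h$ differ only when $\tau>c$, so
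$$
g_h-Q_h=\mathbb E^{\hat\pi}\big[\mathbb I\{\tau>c\}\,\zeta_c(S_c,A_c)\mid\cdot,\cdot\big]. \tag{6}
$$
In the last block this difference is zero.

**Step 2: The good event.** Let $\eta_i=6H\sqrt{B^{L_i}\iota/n_0}$. By Lemma 9, with conditional probability at least $1-1/(16H)$,
$$
\|f_h-Q\|_h\le\|g_h-Q\|_h+\eta_i\qquad\text{for all }Q\in\mathcal F_h. \tag{7}
$$

The function $\Delta_h=f_h-q_h^{\hat\pi}$ belongs to $\mathcal L_h$ and is bounded by $H$. It is independent of the batch that forms $X_h$, because $q_h^{\hat\pi}$ depends only on the policy after stage $h$. For $V\in[0,1]$ we have $\mathbb Ee^V\le e^{2\mathbb EV}$. Applying this to $V=\Delta_h^2/H^2$ and using Markov's inequality, that batch satisfies
$$
\sum_j\Delta_h(S_h^j,A_h^j)^2\le2n_0\|\Delta_h\|_h^2+H^2\log(16H) \tag{8}
$$
with conditional probability at least $1-1/(16H)$. Thus (7) and (8) hold at all lit stages with probability at least $7/8$. We work on this event.

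**Step 3: Backward induction.** We show that, for every lit stage $h$ in block $i$,

- (a) $\|\zeta_h\|_h\le\sum_{i'\ge i}C^{(i'-i)/2}\eta_{i'}$;
- (b) $|\Delta_h|\le w_h$ at every state-action pair;
- (c) every state in $K_h$ is relevant.

Assume these statements at all later lit stages. By (c), Lemma 6 and (5), $Q_h$ is linear, so $Q_h\in\mathcal F_h$. Then (7), (6) and (4) give
$$\|\zeta_h\|_h\le\eta_i+\sqrt C\|\zeta_c\|_c,$$
with no second term in the last block. Since $c$ lies in block $i+1$, this proves (a).

There are at most $H$ blocks. By (2), the right side of (a) is therefore at most $\eta:=6H^2\sqrt{\Gamma\iota/n_0}$. Using (5) and (4),
$$
\|\Delta_h\|_h\le\eta+(H-1)\sqrt C\eta\le\beta .
$$
Fix $(s,a)$ and write $\phi=\phi(s,a)$. The Cauchy–Schwarz inequality for the matrix $X_h+\phi\phi^\top$, whose range contains $\phi$, gives
$$
\Delta_h(s,a)^2\le\phi^\top(X_h+\phi\phi^\top)^\dagger\phi\cdot\Big(\sum_j\Delta_h(S_h^j,A_h^j)^2+\Delta_h(s,a)^2\Big).
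$$
By (8) and $n_0\beta^2\ge H^2(1+\log(16H))$, the last factor is at most $3n_0\beta^2$. This proves (b).

If $s\in K_h$, then (b) and the definition of $K_h$ imply $q^{\hat\pi}(s,\pi^e)\ne q^{\hat\pi}(s,\pi^b)$. This proves (c).

**Step 4: The final error.** The policies $\hat\pi$ and $\pi^e$ differ only at lit states outside $K_h$. At such a state, (b) gives
$$|q^{\hat\pi}(s,\pi^e)-q^{\hat\pi}(s,\pi^b)|\le4\bar w_h(s).$$
Also $|\hat v-v^{\hat\pi}(s_1)|\le\bar w_1(s_1)$. By Lemma 10,
$$
|\hat v-v^{\pi^e}(s_1)|\le5\sum_{h\text{ lit}}\mathbb E^{\pi^e}\bar w_h(S_h)\le5\sqrt C\sum_{h\text{ lit}}\|w_h\|_h .
$$
The second inequality applies Assumption 3 to the policy that follows $\pi^e$ before stage $h$ and then takes an action maximizing $w_h$.

For any vectors $x_1,\dots,x_{n_0+1}\in\mathbb R^d$, the numbers $x_j^\top(\sum_lx_lx_l^\top)^\dagger x_j$ sum to at most $d$. By exchangeability, $\mathbb E\|w_h\|_h^2\le3d\beta^2$. Markov's inequality then gives $\sum_h\|w_h\|_h\le8H\sqrt{3d}\,\beta$ with probability at least $7/8$.

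Hence, with probability at least $3/4$,
$$
|\hat v-v^{\pi^e}(s_1)|\le70H\sqrt{Cd}\,\beta=420\,CH^4\sqrt{d\Gamma\iota/n_0}.
$$
This is at most $\varepsilon$ for some $n_0=O((J/H)\log J)$. The algorithm uses $2Hn_0$ trajectories. ∎

### B.2 Proof of Proposition 5

In the chosen-action model, regard every stage as lit. For a lit stage $h<H$, let $h'\in\{h+1,h+2\}$ be the next lit stage. Working backwards on separate batches of size $n_0$, fit $f_h\in\mathcal F_h$ by least squares to
$$
Y_h=\rho_{h+1}\cdots\rho_{h'}\big(R_{h:h'-1}+f_{h'}(S_{h'},A_{h'})\big),\qquad Y_H=R_H .
$$
These targets use only the features of chosen actions at lit stages, and they lie in $[0,HB^2]$.

The conditional mean is $g_h=\mathbb E^{\pi^e}[R_{h:h'-1}+f_{h'}(S_{h'},A_{h'})\mid\cdot,\cdot]$, where $h'=H+1$ if $h=H$. It is the mean reward plus the expectation of a function of $S_{h+1}$, so in a linear MDP it belongs to $\mathcal F_h$.

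By Lemma 9, with probability at least $15/16$, we have $\|f_h-g_h\|_h\le6HB\sqrt{\iota/n_0}$ at all lit stages. Telescoping and Assumption 3 give
$$
|f_1(s_1,\pi^e)-v^{\pi^e}(s_1)|=\Big|\sum_{h\text{ lit}}\mathbb E^{\pi^e}(f_h-g_h)(S_h,A_h)\Big|\le6H^2B\sqrt{C\iota/n_0}.
$$
Thus $Hn_0=\tilde O(B^2CH^5d/\varepsilon^2)$ trajectories suffice. ∎

## Appendix C: Useful Results

The first lemma is a standard bound for least squares over a convex class. We include its proof because we need the squared error to be linear in $U$.

**Lemma 9.** Let $X\sim\mu_h$, let $0\le Y\le HU$ with $U\ge1$, and suppose $g(X)=\mathbb E[Y|X]\le H$. Let $\hat f$ be a least-squares fit in $\mathcal F_h$ from $n_0$ independent samples, and let $\iota=d\log(3n_0)+\log(16H)$. With probability at least $1-1/(16H)$,
$$
\|\hat f-Q\|_h\le\|g-Q\|_h+6H\sqrt{U\iota/n_0}\qquad\text{for all }Q\in\mathcal F_h .
$$

*Proof.* Let $\bar f$ minimize $\|f-g\|_h$ over $\mathcal F_h$, and put $\ell_f=(f(X)-Y)^2-(\bar f(X)-Y)^2$. By convexity of $\mathcal F_h$,
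$$
\mathbb E\ell_f=\|f-g\|_h^2-\|\bar f-g\|_h^2\ge\|f-\bar f\|_h^2\qquad(f\in\mathcal F_h). \tag{9}
$$
In particular $\|\bar f-Q\|_h\le\|g-Q\|_h$.

We have $|\ell_f|\le2H^2U$. Since $\mathbb E[Y^2|X]\le H^2U$,
$$\mathbb E\ell_f^2\le8H^2U\|f-\bar f\|_h^2\le8H^2U\,\mathbb E\ell_f.$$
Write $\hat{\mathbb E}$ for the sample mean and $b=H^2U\iota/n_0$. For fixed $f$, Bernstein's inequality gives $\mathbb E\ell_f-\hat{\mathbb E}\ell_f\le4\sqrt{b\,\mathbb E\ell_f}+8b/3$ with probability at least $1-e^{-\iota}$. This implies
$$\mathbb E\ell_f\le2\hat{\mathbb E}\ell_f+22b.$$

The class $\mathcal F_h$ has an $H/n_0$-net in the supremum norm with at most $(3n_0)^d$ elements. Take a union bound over this net. Since $\ell_f$ is $2HU$-Lipschitz in $f$, extending the inequality to all of $\mathcal F_h$ adds at most $6H^2U/n_0\le6b$.

Finally $\hat{\mathbb E}\ell_{\hat f}\le0$, so (9) gives $\|\hat f-\bar f\|_h^2\le28b$. The triangle inequality completes the proof. ∎

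**Lemma 10 (Performance difference; Kakade and Langford, 2002).** For any two policies $\pi$ and $\pi'$,
$$
v^\pi(s_1)-v^{\pi'}(s_1)=\sum_{h=1}^H\mathbb E^\pi\big[q^{\pi'}(S_h,\pi)-q^{\pi'}(S_h,\pi')\big].
$$
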